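# Decision Region Approximation by Clearing Denominators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short elementary proof of the theorem of Blackmore, Williamson and Mareels that a decision region with piecewise smooth boundary can be approximated by the positive domain of a polynomial of degree $d$, with misclassified volume $O(d^{-r})$ for every $r<1$. The points of a grid vote on the class of a given point, with inverse square weights in each coordinate. Clearing denominators turns the vote into an explicit polynomial. The proof uses no theorem on approximation of functions and no tube formula, and it includes the case $r=1$. The same grid gives the corresponding result for neural networks.

**Keywords:** Degree of approximation; Decision region; Sign representation; Polynomials; Neural networks.

## 1 Introduction

A decision region $D$ in the cube $X=[-1,1]^n$ assigns to each point the label

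$$y_D(x)=\begin{cases}1&\text{if }x\in D,\\-1&\text{otherwise.}\end{cases}\tag{1.1}$$

We want a polynomial $f$ of low degree whose *positive domain* $\{x\in X:f(x)\ge0\}$ differs from $D$ in a set of small volume.

Blackmore, Williamson and Mareels [2, Theorem 4.2] treat regions whose boundary is a finite union of hypersurfaces. Their bound on the error at degree $d$ is $c\,\mathrm{area}(\partial D)/d^r$, for each $r<1$ and all large $d$. They smooth $y_D$ by convolution, estimate the Lipschitz constant of the result, apply a multivariate Jackson theorem, and measure a corridor around $\partial D$ by Weyl's tube formula. The journal version [3] reaches the exponent $1$ by appealing to results on the degree of $L_1$ approximation of functions. Later work on sublevel sets [5] and on the Gaussian analogue [6] also passes through polynomial approximation of functions.

Approximating a function by a polynomial means controlling the size of the polynomial, whereas classification depends only on its sign. We may therefore use a rational function and discard its positive denominator. This device is familiar in complexity theory from the work of Beigel, Reingold and Spielman [1]. The rational function used here is

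$$\sum_{a\in G}\frac{y_D(a)}{(x(1)-a(1))^2\cdots(x(n)-a(n))^2},\tag{1.2}$$

where $G$ is a grid with $m$ points along each axis and $x(i)$ is the $i$-th coordinate of $x$. The weights are those of Shepard's interpolation method [8], taken one coordinate at a time. The proof rests on two observations. Since $\sum k^{-2}$ converges, the grid points near $x$ outvote all the others. Since the grid is a product, the $m^n$ terms have a common denominator of degree only $2nm$. We have not found this argument for the theorem in the literature.

Section 2 chooses the position of the grid by a standard averaging argument. It uses a known translation inequality (see Schymura [7, Theorem 1]), whose short proof we include. Section 3 constructs the polynomial, and Section 4 deduces the main result, Theorem 4.1. Section 5 treats neural networks, and Section 6 compares the proofs.

## 2 Measuring Approximation Error

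### 2.1 Volume and Surface Area

Throughout, $D$ is a nonempty closed subset of $X$. The error of an approximation $\Sigma\subset X$ is $V(D,\Sigma):=\mathrm{vol}(D\triangle\Sigma)$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm.

As in [2], we assume that $\partial D$ is a finite union of $(n-1)$-dimensional submanifolds of $\mathbb R^n$. These may have boundary and need not be compact. Taking countably many charts and removing overlaps, we write $\partial D$ as a disjoint union of patches $\psi_j(U_j)$. Here $U_j\subset\mathbb R^{n-1}$ is a Borel set and $\psi_j$ is a smooth embedding of a neighbourhood of $U_j$. The surface area is

$$\mathrm{area}(\partial D)=\sum_j\int_{U_j}J_j(u)\,du\in(0,\infty],$$

where $J_j(u)$ is the $(n-1)$-dimensional volume of the parallelepiped spanned by the partial derivatives of $\psi_j$ at $u$. When $n=1$, the patches are points, each of area $1$.

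We use the change of variables inequality: if $\Phi$ is a $C^1$ map from an open subset of $\mathbb R^n$ to $\mathbb R^n$, not necessarily injective, then $\mathrm{vol}(\Phi(S))\le\int_S|\det\Phi'|$ for every Borel subset $S$ of its domain [4, Section 3.3].

### 2.2 Choosing a Grid

Fix an integer $m\ge1$, and put $s=2/m$ and $\delta=(4n+1)s$.

**Definition 2.1** *The* grid with offset $z\in[0,s)^n$ *is $G_z:=T_1\times\cdots\times T_n$, where*

$$T_i:=\{-1+z(i)+ks:\ k=0,\dots,m-1\}.$$

*A point $x\in X$ is* disputed *if $y_D(a)\ne y_D(x)$ for some $a\in G_z$ with $\|x-a\|_\infty\le\delta$. The set of disputed points is denoted $E_z$.*

**Lemma 2.2** *Let $C_n=\sqrt n\,(8n+2)^{n+1}$. There is an offset $z$ for which*

$$\mathrm{vol}(E_z)\le\frac{C_n\,\mathrm{area}(\partial D)}{m}.$$

**Proof** For $h\in\mathbb R^n$ let $W_h=\{a\in\mathbb R^n:y_D(a)\ne y_D(a+h)\}$. If $a\in W_h$, the segment from $a$ to $a+h$ meets $\partial D$. So $W_h$ is covered by the images of the sets $U_j\times[0,1]$ under the maps $(u,t)\mapsto\psi_j(u)-th$. The Jacobian determinant of such a map has absolute value at most $J_j(u)\|h\|$, and hence

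$$\mathrm{vol}(W_h)\le\|h\|\,\mathrm{area}(\partial D).\tag{2.1}$$

Every disputed point has the form $a+h$ with $\|h\|_\infty\le\delta$ and $a\in G_z\cap W_h$. Summing over $a$ gives

$$\mathrm{vol}(E_z)\le\int_{\|h\|_\infty\le\delta}\#(G_z\cap W_h)\,dh.\tag{2.2}$$

As $z$ runs over $[0,s)^n$, the grid points run over disjoint cubes of volume $s^n$. The mean of $\#(G_z\cap W_h)$ over $z$ is therefore at most $s^{-n}\mathrm{vol}(W_h)$. By (2.1), the mean of the right side of (2.2) is at most

$$s^{-n}(2\delta)^n\sqrt n\,\delta\ \mathrm{area}(\partial D)=\frac{C_n\,\mathrm{area}(\partial D)}m.$$

Some offset does at least as well as the mean. ∎

## 3 Construction of a Polynomial Discriminant

Clearing the denominators in (1.2) gives a polynomial which classifies every undisputed point correctly.

**Lemma 3.1** *For any offset $z$, the polynomial*

$$f(x):=\sum_{a\in G_z}y_D(a)\prod_{i=1}^n\ \prod_{t\in T_i\setminus\{a(i)\}}(x(i)-t)^2\tag{3.1}$$

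*has degree at most $2n(m-1)$, and $y_D(x)f(x)>0$ for all $x\in X\setminus E_z$.*

**Proof** Each term is a product of $n(m-1)$ quadratic factors, which gives the degree.

Fix $x\in X\setminus E_z$. Choose a random point $a\in G_z$ with independent coordinates, giving each value $a(i)\in T_i$ probability proportional to $\prod_{t\in T_i\setminus\{a(i)\}}(x(i)-t)^2$. Then $f(x)$ is a positive multiple of the expectation of $y_D(a)$. We claim that, for each $i$,

$$\Pr\big(|x(i)-a(i)|>\delta\big)<\frac1{2n}.\tag{3.2}$$

If $x(i)\in T_i$, then $a(i)=x(i)$ with probability one. Otherwise, dividing by $\prod_{t\in T_i}(x(i)-t)^2$ shows that the probabilities are proportional to the weights $(x(i)-a(i))^{-2}$. Some point of $T_i$ lies within $s$ of $x(i)$, so the total weight is at least $s^{-2}$. The points of $T_i$ are spaced $s$ apart, so those further than $\delta=(4n+1)s$ from $x(i)$ have total weight at most

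$$2\sum_{k>4n}(ks)^{-2}<\frac{s^{-2}}{2n}.$$

This proves (3.2).

Summing (3.2) over $i$, we have $\|x-a\|_\infty\le\delta$ with probability greater than $1/2$. In that event $y_D(a)=y_D(x)$, because $x$ is not disputed. So the expectation of $y_D(a)$ has the sign of $y_D(x)$. ∎

## 4 Polynomial Decision Regions

Let $\mathcal{CP}^n_d$ be the class of positive domains of polynomials in $n$ variables of total degree at most $d$.

**Theorem 4.1** *Let $D\subset[-1,1]^n$ be a nonempty decision region whose boundary is a finite union of $(n-1)$-dimensional submanifolds of $\mathbb R^n$. Then for every integer $d\ge1$,*

$$\inf_{\Sigma\in\mathcal{CP}^n_d}V(D,\Sigma)\le\frac{2nC_n\,\mathrm{area}(\partial D)}{d}.\tag{4.1}$$

*In particular, for every $r\in(0,1)$ and all $d>(2nC_n)^{1/(1-r)}$,*

$$\inf_{\Sigma\in\mathcal{CP}^n_d}V(D,\Sigma)<\frac{\mathrm{area}(\partial D)}{d^r}.\tag{4.2}$$

**Proof** We may assume that the area is finite. Take $m=\lceil d/(2n)\rceil$ and choose $z$ by Lemma 2.2. By Lemma 3.1, the polynomial (3.1) has degree at most $d$, and its positive domain $\Sigma$ satisfies $D\triangle\Sigma\subset E_z$. Since $1/m\le2n/d$, this gives (4.1). Inequality (4.2) follows as soon as $d^{1-r}>2nC_n$. ∎

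Inequality (4.2) is Theorem 4.2 of [2], with absolute constant $1$ and a threshold for $d$ that does not depend on $D$. The empty region, which we set aside, is represented exactly by $f=-1$.

## 5 Neural Network Decision Regions

The companion result [2, Theorem 5.2] also follows from Lemma 2.2. Let $\sigma:\mathbb R\to\mathbb R$ be continuous, with limits $0$ at $-\infty$ and $1$ at $+\infty$. Let $\mathcal{CN}^n_d$ be the class of positive domains of the networks

$$\sum_{j=0}^{d^n}\alpha_j\,\sigma\Big(\sum_{k=1}^n\beta_{jk}\,\sigma(\gamma_{jk}^\top x+\eta_{jk})+\varepsilon_j\Big),\tag{5.1}$$

where $\gamma_{jk}\in\mathbb R^n$ and the other parameters are real.

**Theorem 5.1** *For $D$ as in Theorem 4.1 and every integer $d\ge1$,*

$$\inf_{\Sigma\in\mathcal{CN}^n_d}V(D,\Sigma)\le\frac{C_n\,\mathrm{area}(\partial D)}d.$$

**Proof** Take $m=d$ and choose $z$ by Lemma 2.2. The cubes $b+[0,s)^n$ with $b\in G_0$ partition $[-1,1)^n$. Let $g$ equal $y_D(b+z)$ on the cube with corner $b$. Then $g=y_D$ on $[-1,1)^n\setminus E_z$.

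The indicator of that cube is $\prod_k\big(\mathbf 1[x(k)\ge b(k)]-\mathbf 1[x(k)\ge b(k)+s]\big)$. Expanding these products gives coefficients $\alpha_b$ such that, on $[-1,1)^n$,

$$g(x)=\sum_{b\in G_0}\alpha_b\,\mathbf 1[x(k)\ge b(k)\text{ for all }k].$$

The function

$$f_\lambda(x)=\sum_{b\in G_0}\alpha_b\,\sigma\Big(\lambda\sum_{k=1}^n\sigma\big(\lambda(x(k)-b(k))\big)-\lambda\big(n-\tfrac12\big)\Big)$$

has the form (5.1). Suppose $x\in X$ lies on no face of a cube, and let $\lambda\to\infty$. The inner sum tends to the number of $k$ with $x(k)>b(k)$, so $f_\lambda(x)\to g(x)$. By dominated convergence, the part of $X\setminus E_z$ misclassified by $f_\lambda$ has volume tending to zero. The infimum is therefore at most $\mathrm{vol}(E_z)$. ∎

As in Section 4, the bound $\mathrm{area}(\partial D)/d^r$ follows for each $r\in(0,1)$ and all large $d$.

## 6 Concluding Remarks

The smoothing, the Lipschitz estimate and Jackson's theorem in [2], and the $L_1$ approximation results in [3], are replaced here by the inequality $\sum_{k>N}k^{-2}<1/N$. Lemma 3.1 is not a proof of a Jackson theorem in another form, because $f$ does not approximate $y_D$ as a function. For $n=1$, its absolute value at the $k$-th grid point is $s^{2m-2}\big(k!\,(m-1-k)!\big)^2$, which varies across the grid by a factor exponential in $m$. The trigonometric substitutions and kernels of the classical theory serve to prevent such variation, but it has no effect on the sign.

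Weyl's formula is replaced by (2.1), which uses only first derivatives and holds at every scale. Edges, intersections and noncompact pieces of the boundary therefore need no separate treatment.

We have made no attempt to optimise $C_n$, which grows quickly with the dimension. In (4.2) it affects only the threshold for $d$, which in [2] is also allowed to depend on $n$. The question raised in [2] of which further conditions on $D$ give an exponent greater than $1$ is not addressed by this argument.
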